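\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square]{natbib}
\usepackage[hidelinks]{hyperref}

\renewenvironment{abstract}{\noindent\textit{\textbf{Abstract---}}}{\par}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\RR{\mathbb{R}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\U{\mathcal{U}}
\def\X{\mathcal{X}}
\def\W{\mathcal{W}}
\def\bz{\mathbf{z}}

\title{\textbf{A Short Closed-Loop Analysis of DC Tube MPC\\ using One Trajectory Inequality}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doff-Sotta, A-Rahman and Cannon state two theorems for tube model predictive
control (MPC) of difference-of-convex (DC) systems: nominal asymptotic
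stability and a robust average cost bound. Assuming their terminal conditions
and initial feasibility, we derive both from one inequality along
trajectories. The argument needs no shifted robust tube, no analysis of the
line search, and no regularity of the optimal cost. Each theorem requires a
qualification, as we show by example. The robust optimization can become
infeasible, leaving the controller undefined. We prove the cost bound, with the
original constant, for all admissible disturbances when the last computed plan
is retained in that event. Nominal convergence holds on the whole feasible
region, and Lyapunov stability holds with respect to the initial predicted
trajectory. Stability with respect to the plant state alone can fail. It holds
if the target is interior to the terminal set and the terminal law is used for
initialization there.
\end{abstract}

\section{Introduction}

Tube MPC encloses the possible futures of an uncertain system in a sequence of
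sets and minimizes a worst-case cost over these sets. For DC dynamics,
linearizing the concave terms makes this optimization convex. Doff-Sotta,
A-Rahman and Cannon \cite{source} build two controllers on this idea. Their
main results are asymptotic stability of the nominal controller
\cite[Theorem~4]{source} and an average cost bound for the robust controller
\cite[Theorem~5]{source}. This paper treats both.

The usual route to such a cost bound goes through recursive feasibility: the
previous tube is shifted, given a new last cross-section, and shown to be
feasible again. Constructing that cross-section is the difficult step.
Lishkova and Cannon \cite{lishkova} use a terminal condition on tube parameters
together with specially chosen linearization points. For ellipsoidal tubes,
Buerger and Cannon \cite{buerger} use four lemmas on terminal tubes and an
induction through a line search. Badalamenti et al.\ \cite{badalamenti} fix the
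linearization and obtain recursive feasibility from an implicit terminal
constraint. In \cite[Proposition~1]{source} the step is attributed to terminal
conditions on individual states, but these do not suffice
(Example~\ref{ex:infeasible}).

We omit this step. A feasible tube bounds the cost of following its own
feedback plan for any length of time, and beyond the horizon this is a
statement about single trajectories. To bound the closed-loop cost up to a
given time, it is therefore enough to consider the most recent successful
optimization. Retaining the last plan when an optimization fails is a known
device: Koller et al.\ \cite[Theorem~2]{koller} use it to prove safety without
recursive feasibility. We combine it with the cost constraint already present
in \cite{source,buerger}.

For the nominal controller, \cite{source} bounds the computed cost above and
below by quadratics in the state, appealing to continuity of that cost, and
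then uses it as a Lyapunov function. We instead observe that the cost of a
trajectory is its squared distance from the equilibrium trajectory, so that
stability can be read off the bound on the total cost. The descent argument
behind that bound is standard \cite{mayne}, and its DC version is in
\cite[Lemma~1 and Theorem~4]{lishkova}, the closest earlier proof. Regarding
the warm start as part of the closed-loop state, and restricting it near the
target, are ideas from suboptimal MPC \cite{scokaert,allan}.

Our contributions are: (i) a derivation of both theorems from one elementary
lemma, with the model class, terminal conditions, region of attraction and cost
constant of \cite{source}; (ii) an example showing that the robust controller
needs a rule for infeasible problems, which we supply; (iii) examples showing
that Lyapunov stability in the plant state alone needs conditions on the
initialization and the terminal set, which we state. The unqualified statements
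are thus false, and we do not claim them. Convergence of the inner iteration
\cite[Proposition~3]{source} is neither used nor addressed.

Sections~\ref{sec:mpc} and~\ref{sec:dist} specify the nominal and robust
controllers. Section~\ref{sec:theory} contains the proofs, which use no
external results. Section~\ref{sec:examples} gives the examples.

\textit{Notation:} Closed-loop variables at time $n$ are written $x[n],u[n]$,
and predictions $k$ steps ahead are written $x_k,u_k$. We put
$\|x\|_P^2=x^\top Px$, and $[x]_l$ is the $l$th entry of $x$. Inequalities and
maxima of vectors are taken entry by entry.

\section{Tube MPC for DC systems}
\label{sec:mpc}

\subsection{Model and terminal conditions}

The setting is that of \cite{source}. The system is
\begin{equation}\label{eq:sys}
x[n+1]=f(x[n],u[n])+w[n],\qquad w[n]\in\W,
\end{equation}
where $f=g-h$, the components of $g$ and $h$ are real-valued convex functions,
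and $\W$ is nonempty and compact. The constraint sets $\X,\U$ and the terminal
set $\hat\X\subseteq\X$ are compact and convex. The target
$(x^r,u^r)\in\hat\X\times\U$ satisfies $f(x^r,u^r)=x^r$. For
$Q,R,\hat Q\succ0$, the stage cost, terminal cost and terminal law are
\[
\ell(x,u)=\|x-x^r\|_Q^2+\|u-u^r\|_R^2,\quad
F(x)=\|x-x^r\|_{\hat Q}^2,\quad
\hat u(x)=\hat K(x-x^r)+u^r,
\]
and we abbreviate $\ell[n]=\ell(x[n],u[n])$. We assume throughout that, for
some $\beta\geq0$ and all $x\in\hat\X$, $w\in\W$, the successor
$x^+=f(x,\hat u(x))+w$ satisfies
\begin{equation}\label{eq:terminal}
\hat u(x)\in\U,\qquad x^+\in\hat\X,\qquad
\ell(x,\hat u(x))+F(x^+)\leq F(x)+\beta .
\end{equation}
The \emph{nominal case} is $\W=\{0\}$, $\beta=0$.

\subsection{Online optimization}

Fix a horizon $N\geq1$. Tube cross-sections are nonempty sets
$\X_k=\{x:\Gamma x\leq q_k\}$, where $\Gamma=[I\ \ {-I}]^\top$ (boxes) or
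$\Gamma=[-I\ \ \mathbf 1]^\top$ (simplices). In either case $q_k=\Gamma x$
gives the singleton $\{x\}$.

Write $\Gamma=\Gamma^+-\Gamma^-$ with $\Gamma^\pm\geq0$. Then
$\Gamma f=g_\Gamma-h_\Gamma$, where $g_\Gamma=\Gamma^+g+\Gamma^-h$ and
$h_\Gamma=\Gamma^+h+\Gamma^-g$ are convex. Given linearization points
$(x_k^\circ,u_k^\circ)$, let $\phi_k$ be $g_\Gamma$ minus a (sub)gradient
linearization of $h_\Gamma$ at $(x_k^\circ,u_k^\circ)$. Convexity of $h_\Gamma$
gives
\begin{equation}\label{eq:major}
\Gamma f(x,u)\leq\phi_k(x,u)\ \text{ for all }(x,u),\quad
\text{with equality at }(x_k^\circ,u_k^\circ).
\end{equation}
For given gains $K_k$, offsets $v_0,\dots,v_{N-1}$ define a \emph{plan} $\pi$:
\[
\pi_k(x)=v_k+K_kx\quad(0\leq k<N),\qquad \pi_k=\hat u\quad(k\geq N).
\]
With $\bar w=\max_{w\in\W}\Gamma w$, the problem posed at time $n$ is
\begin{equation}\label{eq:cvx}
\begin{aligned}
\min_{v_{0:N-1},\,q_{0:N}}\quad
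& J=\sum_{k=0}^{N-1}\max_{x\in\X_k}\ell(x,\pi_k(x))+\max_{x\in\X_N}F(x)\\
\text{s.t.}\quad
& x[n]\in\X_0,\quad \X_N\subseteq\hat\X,\quad
  \text{and, for all $k<N$ and $x\in\X_k$,}\\
& (x,\pi_k(x))\in\X\times\U,\qquad \phi_k(x,\pi_k(x))+\bar w\leq q_{k+1}.
\end{aligned}
\end{equation}
By convexity it is equivalent to let $x$ range over the vertices of $\X_k$,
which is the form used in \cite{source}. In that form the objective is
continuous and the feasible set is compact, so a feasible problem has a
minimizer. We write $J_n$ for the cost of the last solution computed at
time~$n$.

\subsection{Nominal controller}

A trajectory $\bz=(x_{0:N},u_{0:N-1})$ is \emph{admissible from $x$} if
$x_0=x$, $x_N\in\hat\X$, and, for $k<N$, $(x_k,u_k)\in\X\times\U$ and
$x_{k+1}=f(x_k,u_k)$. Its cost is
\begin{equation}\label{eq:norm}
\sum_{k=0}^{N-1}\ell(x_k,u_k)+F(x_N)=\|\bz-\bz^r\|_P^2,
\end{equation}
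where $\bz^r$ is the constant trajectory at the target and $P\succ0$ is block
diagonal with blocks $Q,\hat Q,R$.

\begin{algo}[{\cite[Algorithm~1]{source}}]\label{alg:nom}
Store a trajectory $\bz[0]$ admissible from $x[0]$. At each time $n\geq0$:
\begin{itemize}
\item[(a)] Solve \eqref{eq:cvx} with $\X_0=\{x[n]\}$, linearizing about the
stored trajectory. Replace that trajectory by the first $N$ steps of the
nominal response to the optimal plan from $x[n]$. Do this any finite, positive
number of times.
\item[(b)] Apply the first stored input. Remove the first step of the stored
trajectory and append one step under $\hat u$.
\end{itemize}
\end{algo}

\section{Robust controller}
\label{sec:dist}

With disturbances, the controller carries a cost budget $b_n$, denoted
$\gamma^2$ in \cite{source}.

\begin{algo}[{\cite[Algorithm~2]{source}}, completed by step (c)]\label{alg:rob}
Set $b_0=\infty$. At each time $n\geq0$:
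\begin{itemize}
\item[(a)] Attempt to solve finitely many instances of \eqref{eq:cvx} with the
additional constraint $J\leq b_n$.
\item[(b)] If any attempt succeeds, adopt the plan $\pi$ of the last solution,
whose cost is $J_n$, and apply $u[n]=\pi_0(x[n])$.
\item[(c)] Otherwise set $J_n=b_n$ and apply $u[n]=\pi_{n-m}(x[n])$, where
$\pi$ is the most recently adopted plan and $m$ is the time of its adoption.
\item[(d)] Set $b_{n+1}=J_n-\ell[n]+\beta$.
\end{itemize}
\end{algo}

In \cite{source} the instances in (a) are generated by relinearization and a
backtracking line search. We allow arbitrary linearization points and gains,
so that procedure is included. Step (c) is absent from \cite{source}. It acts
only when the original algorithm has no solution to implement, so it alters no
run on which that algorithm is defined.

\section{Stability and average cost}
\label{sec:theory}

We first bound the cost of following one plan without reoptimizing.

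\begin{lemma}[Trajectory inequality]\label{lem:traj}
Let a feasible point of \eqref{eq:cvx} have cost $J$ and plan $\pi$. Let
$x_0=x[n]$, $u_k=\pi_k(x_k)$ and $x_{k+1}=f(x_k,u_k)+w_k$, with $w_k\in\W$
arbitrary. Then $(x_k,u_k)\in\X\times\U$ for all $k\geq0$, and for all
$s\geq0$,
\begin{equation}\label{eq:key}
x_{N+s}\in\hat\X,\qquad
\sum_{k=0}^{N+s-1}\ell(x_k,u_k)+F(x_{N+s})\leq J+s\beta .
\end{equation}
\end{lemma}

\begin{proof}
If $k<N$ and $x_k\in\X_k$, then \eqref{eq:major} gives
$\Gamma x_{k+1}\leq\phi_k(x_k,u_k)+\bar w\leq q_{k+1}$. Hence $x_k\in\X_k$ for
all $k\leq N$. This gives the constraints for $k<N$, and \eqref{eq:key} for
$s=0$ term by term. Applying \eqref{eq:terminal} at $x_{N+s}$ gives the
constraints for $k=N+s$ and takes \eqref{eq:key} from $s$ to $s+1$.
\end{proof}

Algorithm~\ref{alg:nom} has memory, so the initial condition of the closed loop
is $\bz[0]$, of which $x[0]$ is the first entry. We call the target
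\emph{stable with respect to $\bz[0]$} if $\sup_n\ell[n]\to0$ as
$\bz[0]\to\bz^r$, and \emph{stable with respect to $x[0]$} if this holds as
$x[0]\to x^r$. Since $\ell[n]$ is a squared distance from $(x[n],u[n])$ to the
target, each is a form of Lyapunov stability. Let $\A$ be the set of states
$x[0]$ for which the nominal problem \eqref{eq:cvx} is feasible for some
linearization points.

\begin{theorem}[Nominal stability]\label{th:nom}
In the nominal case, Algorithm~\ref{alg:nom} can be initialized if and only if
$x[0]\in\A$. For every admissible $\bz[0]$, all its problems are feasible, the
constraints are satisfied, and
\begin{equation}\label{eq:total}
\sum_{n=0}^\infty\ell[n]\leq J_0\leq\|\bz[0]-\bz^r\|_P^2 .
\end{equation}
Consequently:
\begin{itemize}
\item[(i)] $(x[n],u[n])\to(x^r,u^r)$, with region of attraction $\A$, and the
target is stable with respect to $\bz[0]$;
\item[(ii)] the target is also stable with respect to $x[0]$ if $x^r$ is
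interior to $\hat\X$ and $\bz[0]$ is generated by $\hat u$ whenever
$x[0]\in\hat\X$.
\end{itemize}
\end{theorem}

\begin{proof}
Linearize about a trajectory $\bz=(x^\circ_{0:N},u^\circ_{0:N-1})$ admissible
from $x[n]$. By the equality in \eqref{eq:major}, the choice
$\X_k=\{x_k^\circ\}$, $v_k=u_k^\circ-K_kx_k^\circ$ is feasible, and its cost is
that of $\bz$. Conversely, by Lemma~\ref{lem:traj} with $s=0$, the response to
any feasible plan is an admissible trajectory of no greater cost. Thus $\A$ is
the set of states having an admissible trajectory, and step (a) preserves
admissibility without increasing the cost. By Lemma~\ref{lem:traj} with $s=1$,
step (b) stores a trajectory admissible from $x[n+1]$ of cost at most
$J_n-\ell[n]$. By induction all problems are feasible, the constraints hold,
$J_0\leq\|\bz[0]-\bz^r\|_P^2$, and $0\leq J_{n+1}\leq J_n-\ell[n]$. Summation
gives \eqref{eq:total}.

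The terms of the series in \eqref{eq:total} tend to zero and each is at most
the sum, which proves (i). In case (ii), for $x[0]$ in the neighbourhood
$\hat\X$ of $x^r$, applying \eqref{eq:terminal} $N$ times gives
$\|\bz[0]-\bz^r\|_P^2\leq F(x[0])$. Hence
$\sup_n\ell[n]\leq\|x[0]-x^r\|_{\hat Q}^2$.
\end{proof}

For the robust controller the budget enforces descent, and a single use of
Lemma~\ref{lem:traj} takes the place of the feasibility analysis.

\begin{theorem}[Robust average cost bound]\label{th:rob}
Suppose that Algorithm~\ref{alg:rob}, including step (c), finds a solution at
time $0$. Then, for every disturbance sequence in $\W$,
$(x[n],u[n])\in\X\times\U$ for all $n$, and
\begin{equation}\label{eq:avg}
\sum_{n=0}^{t-1}\ell[n]\leq J_0+t\beta\quad(t\geq1),
\qquad\text{so that}\qquad
\limsup_{t\to\infty}\frac1t\sum_{n=0}^{t-1}\ell[n]\leq\beta .
\end{equation}
\end{theorem}

\begin{proof}
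Fix $t\geq1$ and let $m\leq t-1$ be the last time before $t$ at which a plan was
adopted. By construction $J_{n+1}\leq b_{n+1}=J_n-\ell[n]+\beta$ for every $n$,
so
\[
\sum_{n=0}^{m-1}\ell[n]\leq J_0-J_m+m\beta .
\]
At times $m,\dots,t-1$ the system follows the plan adopted at time $m$.
Continue this trajectory under the same plan, with any disturbances in $\W$,
and apply Lemma~\ref{lem:traj} with $s=t-m$. This gives
$(x[t-1],u[t-1])\in\X\times\U$ and, after discarding nonnegative terms,
\[
\sum_{n=m}^{t-1}\ell[n]\leq J_m+(t-m)\beta .
\]
Adding the two inequalities proves \eqref{eq:avg}.
\end{proof}

\begin{remark}
The last inequality says that $b_t\geq0$, so $\gamma=b_t^{1/2}$ remains well
defined. Optimality was not used: Theorem~\ref{th:rob} also holds if the solver
returns merely feasible points, or fails at arbitrary times $n\geq1$.
\end{remark}

\begin{remark}
The nominal proof in \cite{source} asserts
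$J_n\leq\bar\lambda\|x[n]-x^r\|^2$ for a constant $\bar\lambda$. Whenever this
bound is true, even for $n=0$ only, \eqref{eq:total} gives stability with
respect to $x[0]$. Theorem~\ref{th:nom} therefore covers every case in which
that proof is valid. The bound fails in Example~\ref{ex:seed}.
\end{remark}

\section{Examples}
\label{sec:examples}

We now show that neither condition in Theorem~\ref{th:nom}(ii) can simply be
deleted, and neither can step (c) of Algorithm~\ref{alg:rob}. In each example
$x^r=0$, $u^r=0$, $\hat K=0$, and $Q,R,\hat Q$ are identity matrices.

\subsection{Stability in the plant state}

\begin{example}[Arbitrary initialization]\label{ex:seed}
Consider the nominal scalar system with $g=3u$, $h=u^2$, $N=1$ and
$\X=\hat\X=\U=[-2,2]$. The target is interior to $\hat\X$, and
\eqref{eq:terminal} holds because $f(x,0)=0$. From any $x[0]\in\X$ the
trajectory with $u_0^\circ=2$, $x_1^\circ=2$ is admissible. After linearizing
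about it, the upper tube constraint and $\X_1\subseteq\hat\X$ require
$3u_0-(4u_0-4)\leq2$. Together with $u_0\in\U$ this forces $u_0=2$. Every
iteration therefore returns the same trajectory, and $x[1]=2$ even when
$x[0]=0$.
\end{example}

\begin{example}[Terminal set without interior]\label{ex:interior}
Consider the nominal system $f(x,u)=([x]_1(1-[x]_2),\,u)$, which is quadratic
and hence DC, with $N=2$, $\X=[-1,1]^2$, $\U=[-1,1]$ and $\hat\X=\{0\}$.
Condition \eqref{eq:terminal} holds trivially. From $x[0]=(\epsilon,0)$ with
$0<\epsilon\leq1$ we have $x_2=(\epsilon(1-u_0),u_1)$, so the only admissible
trajectory has $u_0=1$, $u_1=0$. Thus $x[1]=(\epsilon,1)$, however small
$\epsilon$ is.
\end{example}

\subsection{Loss of robust feasibility}

\begin{example}\label{ex:infeasible}
Let $\B$ be the closed unit ball of the $1$-norm in $\RR^2$. Take box
cross-sections and
\[
g=\tfrac12x+u,\quad h=0,\quad N=1,\quad \W=\B,\quad \U=\tfrac14\B,\quad
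\X=\hat\X=2\B,\quad\beta=4 .
\]
For $x\in\hat\X$ and $w\in\W$ we have
$\|\frac12x+w\|_2\leq\|\frac12x+w\|_1\leq2$, and $\ell(x,0)=F(x)$. Hence
\eqref{eq:terminal} holds. The model is linear, so $\phi_0=\Gamma f$ for every
linearization point.

Put $c=\frac12x[n]+\pi_0(x[n])$. A feasible box $\X_1$ contains $c+\B$, so it
contains $c+[-1,1]^2$, which has a corner of $1$-norm $\|c\|_1+2$. Therefore
$\X_1\subseteq\hat\X$ forces $c=0$. At $x[0]=0$ the problem is feasible, with
$\X_0=\{0\}$ and $\X_1=[-1,1]^2$, and it yields $u[0]=0$. If $w[0]=(1,0)$, then
$x[1]=(1,0)$, and $c=0$ would require the input $(-\frac12,0)\notin\U$. So
\eqref{eq:cvx} is infeasible at time $1$ for every linearization, gain and
budget, and no line search can restore feasibility. This contradicts the robust
part of \cite[Proposition~1]{source}. Step (c) applies
$u[1]=\hat u(x[1])=0$, and Theorem~\ref{th:rob} remains in force.
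\end{example}

\section{Conclusions}

Under the terminal conditions \eqref{eq:terminal} and initial feasibility, the
closed-loop analysis of both controllers reduces to inequality \eqref{eq:key}.
Its cases $s=0,1$ give nominal convergence and stability with respect to the
initial trajectory. They also give stability with respect to the plant state
under the conditions of Theorem~\ref{th:nom}(ii). Applied at the last successful
optimization, it gives robust constraint satisfaction and the average cost
bound $\beta$, provided that the last plan is retained when no solution is
found. We do not assert that the robust problem becomes feasible again after
such an event, and the guarantees do not depend on it.

\end{document}
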